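# The Number of Crossings of the Empirical Min–Characteristic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of fit based on the min–characteristic function measure the distance between an empirical curve and a theoretical one. We ask how often these curves cross. Suppose that the sampled law has a continuous positive quantile density, regularly varying at both ends, with extreme–value indices $\xi_-$ and $\xi_+\neq1/2$. Then the number of crossings is asymptotically normal, with a centering asymptotic to $\{\sqrt{1-2\xi_-}+\sqrt{(2\xi_+-1)_+}\}(\log n)/(2\pi)$ and fluctuations of order $\sqrt{\log n}$. At $\xi_+=1/2$, for an asymptotically pure power tail, the limit is skew–normal. In regular scale–shape families with $\xi_+\ne1/2$, data standardized by the MLE obey the same law as samples from the standard member, unless that member is a gamma distribution. After standardization the coefficient of $\log n$ is $(1+\sqrt3)/(2\pi)$ for the Weibull and Pareto families and $1/\pi$ for the Fréchet family. Under alternatives with a strictly convex or concave Weibull plot and suitable moments, the Weibull count equals its minimum value, two, with probability tending to one.

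*Keywords.* min–characteristic function; Extreme–value index; Level crossings; Maximum likelihood; Goodness–of–fit

## 1 Introduction

For a random variable $X>0$, Falk and Stupfler (2021) call $\Psi_X(t)=\mathsf E\min\{1,tX\}$, $t>0$, the min–characteristic function (minCF), and they show that it determines the law of $X$. Given independent copies $X_1,\dots,X_n$, its sample version is
$$\Psi_n(t)=\frac1n\sum_{j=1}^n\min\{1,tX_j\}.$$
Meintanis, Milošević and Jiménez–Gamero (2023), hereafter MMJ, use it to test fit to the Weibull, Pareto and Fréchet families. They standardize the data by the maximum likelihood estimator (MLE). They then compute a weighted $L^2$ distance between the empirical minCF and the minCF of the standard member of the family.

A plot of the two curves also shows how often they cross. How many crossings should one expect when the model is correct? Weak convergence on compact intervals does not answer this question, because nearly all crossings are produced by the tails of the sample. We show that, for regularly varying quantile densities, their number grows like $\log n$, with a coefficient given explicitly by the two extreme–value indices. The upper tail contributes when it is heavy enough, or when the estimator reproduces the mean exactly. The second mechanism operates in the Weibull test of MMJ.

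Section 2 defines the crossing counts and reviews related work. Section 3 gives the finite–sample effects of the MLE. The limit laws under the null hypothesis are in Section 4, and Section 5 treats alternatives to the Weibull family. Section 6 lists some open points. The proofs are collected in the Appendix.

## 2 Crossing counts

Let $S(g)$ denote the number of sign changes of a function $g$. This is the largest $m$ for which there are points $t_0<\dots<t_m$ with $g(t_{i-1})g(t_i)<0$ for all $i$. Our first count is
$$N_n=S(\Psi_n-\Psi_X).$$

MMJ consider the families $F_{c,\varphi}(x)=F_0((x/c)^\varphi)$, $c,\varphi>0$. The Weibull, Pareto and Fréchet families correspond to $F_0(x)=1-e^{-x}$, $F_0(x)=1-1/x$ for $x>1$, and $F_0(x)=e^{-1/x}$. Let $(\widehat c_n,\widehat\varphi_n)$ be the MLE and put $\widehat Y_j=(X_j/\widehat c_n)^{\widehat\varphi_n}$. Write $\psi_n$ for the empirical minCF of the $\widehat Y_j$, and $\psi_0$ for the minCF of $F_0$. Our second count is
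$$\widehat N_n=S(\psi_n-\psi_0).$$
By the equivariance established in Section 3 of MMJ, its null distribution does not depend on $(c,\varphi)$.

If $F$ and $F_n$ are the distribution function (DF) of $X$ and the empirical DF, then
$$\Psi_n(t)-\Psi_X(t)=-t\int_0^{1/t}\{F_n(x)-F(x)\}\,dx. \tag{2.1}$$
Hence our results also count the crossings of integrated DFs, the curves that define second–order stochastic dominance.

For $F_n$ itself, Smirnov (1939) found a number of crossings of order $\sqrt n$, with a distribution–free limit. A logarithmic number of zeros is familiar from random polynomials; see Kac (1943), and Maslova (1974) for the central limit theorem. It also occurs for integrated Brownian motion (McKean, 1963), which is the Gaussian process behind the index $\xi=-1$ below.

The closest work on integrated DFs that we know concerns whether there is any crossing at all. Cunden et al. (2021) show that two independent uniform points of a high–dimensional simplex are unlikely to be comparable in the majorization order. Jain, Kwan and Michelen (2024) bound the probability by $O((n/\log n)^{-1/16})$, using integrated random walks. We do not improve this bound, but Corollary 4.5 determines the number of crossings in their model. Our proofs combine two standard devices: weighted approximation of the empirical process, and the logarithmic time change that makes Brownian motion stationary.

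**Assumption 2.1.** The quantile function $Q$ has a continuous positive derivative $q$ on $(0,1)$. The functions $q_-(s)=q(s)$ and $q_+(s)=q(1-s)$ are regularly varying as $s\downarrow0$, with exponents $-1-\xi_-$ and $-1-\xi_+$.

The numbers $\xi_-$ and $\xi_+$ are the extreme–value indices for minima and maxima. Since $X>0$, we have $\xi_-\le0$. To obtain an explicit centering we sometimes require in addition that $q_\pm$ be continuously differentiable near zero, with
$$s\,q_\pm'(s)/q_\pm(s)=-1-\xi_\pm+O(1/|\log s|). \tag{2.2}$$
All Weibull, Pareto and Fréchet distributions satisfy Assumption 2.1 and (2.2).

## 3 Effects of standardization by the MLE

The likelihood equations force some crossings in every sample. The argument is the classical one for Chebyshev systems (Karlin and Studden, 1966).

**Proposition 3.1.** *Let $X_1,\dots,X_n$ be any distinct positive numbers, $n\geq2$. For the Weibull and Pareto families, $\widehat N_n$ is even and $2\le\widehat N_n\le2n-2$. For the Fréchet family, $\widehat N_n$ is odd and $3\le \widehat N_n\le 2n-1$.*

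For a general $F_0$ with density $f_0$, put $\ell(x)=1+xf_0'(x)/f_0(x)$. The scores for $c$ and $\varphi$ at $(1,1)$ are $-\ell(x)$ and $1+\ell(x)\log x$.

**Assumption 3.2.** The density $f_0$ is positive and twice continuously differentiable on $(0,\infty)$. When $(c,\varphi)=(1,1)$, the MLE exists and is unique with probability tending to one, and
$$\sqrt n\,(\widehat c_n-1,\ \widehat\varphi_n-1)=\frac1{\sqrt n}\sum_{j=1}^n(\mathrm C(X_j),\Phi(X_j))+o_{\mathsf P}(1). \tag{3.1}$$
Here $\mathrm C$ and $\Phi$ are centered, square integrable linear combinations of the two scores.

This is the usual behaviour of the MLE, and it holds for the Weibull and Fréchet families. The Pareto family will be treated separately. The next result is a two–parameter relative of the classical MLE characterizations reviewed by Duerinckx, Ley and Swan (2014).

**Proposition 3.3.** *Let $f_0$ be positive and twice continuously differentiable on $(0,\infty)$, with finite mean $\mu$. Then $x-\mu$ is a linear combination of the two scores if and only if $F_0$ is a gamma distribution. In that case $n^{-1}\sum_j\widehat Y_j=\mu$ whenever the MLE exists.*

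A gamma $F_0$ generates a generalized gamma family with its third parameter fixed. The Weibull family is one of these.

## 4 Limit null distributions

For $\xi\ne1/2$, consider a centered stationary Gaussian process with spectral density proportional to
$$\frac1{(\omega^2+1/4)\{\omega^2+(\xi-1/2)^2\}}. \tag{4.1}$$
Its number of zeros in $[0,T]$ has mean $\kappa(\xi)T$, where
$$\kappa(\xi)=\frac{\sqrt{|1-2\xi|}}{2\pi}.$$
The variance is asymptotic to $v(\xi)T$ for a constant $0<v(\xi)<\infty$; see (F4) in the Appendix. Note that $v(0)=v(1)$.

**Theorem 4.1.** *Let the law of $X$ satisfy Assumption 2.1 with $\xi_+\neq1/2$. Put $\iota=1$ if $\xi_+>1/2$, and $\iota=0$ otherwise. There are constants $m_n$ such that*
$$\frac{N_n-m_n}{\sqrt{\log n}}\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\ v(\xi_-)+\iota\,v(\xi_+)\big),\qquad \frac{m_n}{\log n}\to\kappa(\xi_-)+\iota\,\kappa(\xi_+). \tag{4.2}$$
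*Under (2.2) one may take $m_n=\{\kappa(\xi_-)+\iota\,\kappa(\xi_+)\}\log n$.*

**Theorem 4.2.** *Let $X\sim F_{c,\varphi}$. Suppose that $F_0$ is the standard Pareto DF, or that it satisfies Assumptions 2.1 and 3.2 with $\xi_+\ne1/2$. Then the conclusions of Theorem 4.1 hold for $\widehat N_n$, with the indices of $F_0$, and with*
$$\iota=1\quad\text{if and only if}\quad \xi_+>1/2\ \text{ or }\ F_0\text{ is a gamma distribution}.$$
*In particular, for the Weibull and Pareto families,*
$$\frac{\widehat N_n-\frac{1+\sqrt3}{2\pi}\log n}{\sqrt{\log n}}\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\ v(-1)+v(0)\big),$$
*and for the Fréchet family,*
$$\frac{\widehat N_n-\frac1\pi\log n}{\sqrt{\log n}}\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\ 2v(0)\big).$$

**Remark 4.3.** When $\xi_+<1/2$, the error in the sample mean normally dominates (2.1) for small $t$, and the upper tail produces no crossings. Proposition 3.3 identifies the families in which the MLE removes this error. In those families the identity $\mathsf E\max\{1,tX\}=1+t\,\mathsf EX-\Psi_X(t)$ also shows that the minCF and max–characteristic function statistics of MMJ coincide.

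At the threshold $\xi_+=1/2$ the limit is no longer normal.

**Theorem 4.4.** *Let the law of $X$ satisfy Assumption 2.1 with $q_+(s)\sim a s^{-3/2}$ for some $a>0$. There are constants $m_n\sim\kappa(\xi_-)\log n$ such that*
$$\frac{N_n-m_n}{\sqrt{\log n}}\xrightarrow{\ \mathcal D\ }\sqrt{v(\xi_-)}\,\zeta_1+\frac{|\zeta_2|}{\sqrt{2\pi}},$$
*where $\zeta_1,\zeta_2$ are independent standard normal variables. If $q_-$ satisfies (2.2), one may take $m_n=\kappa(\xi_-)\log n$.*

This covers the Pareto and Fréchet laws with $\varphi=2$. Table 1 therefore holds for every $\varphi>0$.

| Law of $X$ | $\xi_-$ | $\xi_+$ | $2\pi N_n/\log n$ | $2\pi\widehat N_n/\log n$ |
|---|---|---|---|---|
| Weibull | $-1/\varphi$ | $0$ | $\sqrt{1+2/\varphi}$ | $\sqrt3+1$ |
| Pareto | $-1$ | $1/\varphi$ | $\sqrt3+\sqrt{(2/\varphi-1)_+}$ | $\sqrt3+1$ |
| Fréchet | $0$ | $1/\varphi$ | $1+\sqrt{(2/\varphi-1)_+}$ | $2$ |

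Table 1: Limits in probability of the normalized crossing counts.

Two probability vectors are comparable in the majorization order exactly when the empirical minCFs of their coordinates do not cross. This is the Hardy–Littlewood–Pólya criterion.

**Corollary 4.5.** *Take two independent uniform points of the simplex $\{p\in[0,\infty)^n:\sum p_i=1\}$. The number of crossings between the empirical minCFs of their coordinates satisfies the limit law stated for the Weibull family in Theorem 4.2.*

## 5 Behaviour under alternatives

The Weibull plot of a DF $F$ is $\Omega(z)=\log\{-\log(1-F(e^z))\}$. It is linear exactly for Weibull distributions.

**Theorem 5.1.** *Suppose that $\Omega$ is finite and either strictly convex or strictly concave on $\mathbb R$. Assume that $\mathsf E|\log X|<\infty$ and $\mathsf EX^r<\infty$ for all $r>0$. If $\widehat N_n$ is computed for the Weibull family, then $\mathsf P(\widehat N_n=2)\to1$.*

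Consider the rule that rejects the Weibull hypothesis when the curves cross only twice. It involves no weight function and no critical value. Its size tends to zero by Theorem 4.2, and its power tends to one under the conditions of Theorem 5.1.

**Remark 5.2.** The theorem covers every alternative in the Weibull power study of MMJ. The moment conditions are clear in each case.

For the linear failure rate and Chen laws, the cumulative hazard is a sum of at least two powers of $x$ with positive coefficients. Hence $\Omega$ is strictly convex.

For the other laws, let $h$ be the hazard rate of $\log X$. Then $e^{\Omega(z)}=\int_{-\infty}^0h(z+y)\,dy$ inherits log–convexity or log–concavity from $h$. For the standard lognormal law and the gamma law with shape $a$, respectively,
$$\frac1{h(z)}=\int_0^\infty e^{-zy-y^2/2}dy,\qquad \frac1{h(z)}=e^{-z}\int_{\mathbb R}(1+e^{y-z})^{a-1}e^{y-e^y}dy.$$
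The first function is log–convex. The second is log–convex for $a>1$, and log–concave for $a<1$ by Prékopa's theorem. Strictness follows because $\Omega$ is analytic and nonlinear. Finally, a halfnormal variable is a power of a gamma variable with $a=1/2$.

## 6 Conclusion and outlook

Under the assumptions above, the number of crossings is governed to first order by the extreme–value indices, and by whether the estimator matches the mean. The growth is slow: for the Weibull family, the leading term at $n=100$ is about 2. The rule of Section 5 is therefore an asymptotic diagnostic, and we make no claim that it competes with the MMJ test in small samples.

We have not obtained a closed form for $v(\xi)$, or convergence of the moments of the counts. The case $\xi_+=1/2$ remains open with estimated parameters, and with a general slowly varying factor.

## 7 Appendix

Below, $M$ denotes a constant that may change from line to line, and $\bar s=\min\{s,1-s\}$. Let $\Gamma_n$ be the empirical DF of $n$ independent uniform variables, and put $\alpha_n(s)=\sqrt n(\Gamma_n(s)-s)$. We use Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987), together with the following facts.

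**(F1)** (Csörgő et al., 1986.) On a suitable probability space there are Brownian bridges $B_n$ such that $|\alpha_n(s)-B_n(s)|\le O_{\mathsf P}(1)\bar s^{1/2}(n\bar s)^{-1/8}$, uniformly over $\bar s\ge1/n$. The range extends to $\bar s\ge1/(2n)$, since both processes are $O_{\mathsf P}(n^{-1/2})$ on the added part.

**(F2)** (Shorack and Wellner, 1986, §10.4.) Both $\sup_s\Gamma_n(s)/s$ and $\sup\{s/\Gamma_n(s):\Gamma_n(s)>0\}$ are $O_{\mathsf P}(1)$. The same holds for $1-\Gamma_n(s)$ and $1-s$.

**(F3)** (Azaïs and Wschebor, 2009, Chapters 1, 3 and 6.) Let $Z$ be a Gaussian process with $C^1$ paths and positive variance on a compact interval. Almost surely its zeros are simple, and hence finite in number. If its $m$–dimensional marginals at distinct points are nondegenerate, the $m$th factorial moment of the number of zeros is the integral of the Rice intensity
$$\mathsf E\big[|Z'(t_1)\cdots Z'(t_m)|\ \big|\ Z(t_1)=\dots=Z(t_m)=0\big]\,p_{t_1,\dots,t_m}(0),$$
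where $p$ is the joint density. For $m=1$, a bounded continuous functional of $Z$ may be inserted as a weight.

**(F4)** (Cuzick, 1976; Slud, 1991.) Let a centered stationary Gaussian process have a $C^2$ correlation function $r$ with $r,r''\in L^2$ and $\int_0^1\{r''(h)-r''(0)\}h^{-1}dh<\infty$. Then its number of zeros in $[0,T]$ is asymptotically normal, with variance asymptotic to a positive finite multiple of $T$.

This applies to (4.1). With $b=|\xi-1/2|$, the correlation function is $r(h)=(2be^{-|h|/2}-e^{-b|h|})/(2b-1)$, defined by continuity at $b=1/2$. Also $-r''(0)=b/2$, so the Rice intensity is $\pi^{-1}\sqrt{b/2}=\kappa(\xi)$.

**(F5)** (Kolmogorov and Rozanov, 1960.) The maximal correlation between the $\sigma$–fields generated by two jointly Gaussian families equals the maximal correlation between their linear spans.

**Proof of Proposition 3.1.** Let $\widehat F_n$ be the empirical DF of the $\widehat Y_j$, and put $G_n(u)=\int_0^u(\widehat F_n-F_0)$. By (2.1), $\widehat N_n=S(G_n)$. Since $G_n(0)=0$, we have $S(G_n)\le S(\widehat F_n-F_0)$. The latter function can pass from negative to positive values only at its $n$ jumps. It ends positive, so $\widehat N_n\le2n-1$.

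Suppose that $h$ has the same mean under $\widehat F_n$ and $F_0$. Two integrations by parts give $\int G_nh''=0$; the boundary terms vanish in each case below.

*Weibull.* The likelihood equations match the means of $y$ and $(y-1)\log y$. The first match gives $G_n(u)=-e^{-u}$ for large $u$. Also $G_n<0$ near zero, so $\widehat N_n$ is even. The second match gives $\int G_n(u)(u^{-1}+u^{-2})du=0$, so $G_n$ takes positive values.

*Pareto.* Here $\min_j\widehat Y_j=1$, and the mean of $\log y$ is matched. Thus $G_n$ vanishes on $(0,1]$, is positive immediately to the right of 1, and equals $\log u+O(1)$ at infinity. Since $\int G_n(u)u^{-2}du=0$, the count is even and positive.

*Fréchet.* Now $G_n<0$ near zero and $G_n(u)=\log u+O(1)$ at infinity, so the count is odd. The means of $1/y$ and $(1-1/y)\log y$ are matched. Hence $G_n$ is orthogonal to $u^{-3}$ and to $u^{-3}\chi(u)$, where $\chi(u)=u+2\log u$ is strictly increasing. If $G_n$ changed sign only at $u_0$, then $G_n(u)u^{-3}\{\chi(u)-\chi(u_0)\}$ would have constant sign and zero integral. This is impossible. ∎

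**Proof of Proposition 3.3.** Suppose that $x-\mu=a\ell(x)+b\{1+\ell(x)\log x\}$, that is,
$$(a+b\log x)\,\ell(x)=x-\mu-b.$$
If $b\ne0$, the left side vanishes at $x_0=e^{-a/b}$, so $x_0=\mu+b$. Then $\ell(x)=(x-x_0)/\{b\log(x/x_0)\}$ has constant sign. But $\ell(e^z)$ is the logarithmic derivative of the density of $\log X$, and a density on $\mathbb R$ cannot be monotone.

Hence $b=0$ and $\ell(x)=(x-\mu)/a$. This gives $f_0(x)\propto x^{-\mu/a-1}e^{x/a}$, a gamma density. Conversely, for a gamma density $\ell$ is a nonzero multiple of $x-\mu$, and the likelihood equation for $c$ reads $\sum_j\ell(\widehat Y_j)=0$. ∎

The limit theorems rest on three lemmas.

**Lemma 7.1.** *On a compact interval, let $f$ be $C^1$, let $g$ be absolutely continuous, and let $\eta>0$ be continuous. Suppose that*
$$\max\{|f|,|f'|\}>\eta,\qquad |g-f|<\eta,\qquad |g'-f'|<\eta\ \text{ a.e.}$$
*Then $S(g)$ differs from the number of zeros of $f$ by at most 2. The two are equal if $|f|>\eta$ at both endpoints.*

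*Proof.* All zeros of $f$ and $g$ lie in $\{|f|\le\eta\}$. On each component of this set, $|f'|>\eta$, so both functions are strictly monotone. If a component contains no endpoint of the interval, then $|f|=\eta$ at its two ends, and $g$ has the sign of $f$ there. Such a component contributes equally to the two counts. There are at most two other components, and each contributes 0 or 1 to each count. ∎

Let $Q$ be the quantile function of $F$ for the raw data, and of $F_0$ for the standardized data. In the latter case we take $(c,\varphi)=(1,1)$. Let $F_n^*$ stand for $F_n$ or $\widehat F_n$ accordingly, and put
$$A_n(s)=\sqrt n\{F_n^*(Q(s))-s\},\qquad I_n(s)=\int_0^sA_n(y)q(y)\,dy.$$
All data points lie in the closure of $Q((0,1))$. By (2.1), the crossing count is therefore $S(I_n)$ on $(0,1)$. For raw data we set $\mathrm C=\Phi=0$. For the Pareto family we set $\mathrm C=0$ and $\Phi(x)=1-\log x$.

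**Lemma 7.2.** *In the settings of Theorems 4.1, 4.2 and 4.4, versions of $A_n$ can be constructed with the following properties.*

*(a) There are Brownian bridges $B_n$ such that, uniformly over $\bar s\ge1/n$,*
$$|A_n(s)-B_n(s)|\le O_{\mathsf P}(1)\,\bar s^{1/2}\{\bar s^{1/8}+(n\bar s)^{-1/8}\}.$$
*For raw data the term $\bar s^{1/8}$ may be omitted.*

*(b) For each $K$, the process $A_n$ has $O_{\mathsf P}(1)$ jumps in $\{\bar s\le K/n\}$, and it is monotone between jumps. Moreover,*
$$\int_0^{1/n}|A_n|\,q=O_{\mathsf P}(n^{-3/2}q_-(1/n)).$$
*If $\xi_+<1/2$, the analogous bound holds at the upper end.*

*(c) In the uniform norm on compact subsets of $(0,1)$, $A_n$ converges in law to a continuous centered Gaussian process $A$. Its covariance is that of*
$$\mathbf 1\{X\le Q(s)\}+\{\mathrm C(X)-\Phi(X)\log Q(s)\}\,Q(s)/q(s).$$

*Proof.* Suppose first that Assumption 3.2 holds, and put $R=\log Q$. Then $F_n^*(Q(s))=\Gamma_n(H_n(s))$, where
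$$R(H_n(s))=\log\widehat c_n+R(s)/\widehat\varphi_n .$$
Consequently,
$$A_n(s)=\alpha_n(H_n(s))+\sqrt n\{H_n(s)-s\}. \tag{7.1}$$
Part (c) follows from Donsker's theorem, (3.1) and the delta method.

The support is $(0,\infty)$, so Karamata's theorem shows that $Q$ varies regularly at the two ends, with exponents $-\xi_\pm$. Thus $R'=q/Q$ varies regularly with exponent $-1$ at both ends, while $R(s)=O(1+|\log\bar s|)$. It follows that $(1+|R(s)|)/R'(s)\le M\bar s^{7/8}$, and that $R'(s')\ge R'(s)/M$ for $|s'-s|\le\bar s/2$. Since $|R(H_n(s))-R(s)|\le O_{\mathsf P}(n^{-1/2})(1+|R(s)|)$, we obtain
$$|H_n(s)-s|\le O_{\mathsf P}(n^{-1/2})\,\bar s^{7/8}=o_{\mathsf P}(1)\,\bar s,\qquad\text{uniformly over }\bar s\ge n^{-2}. \tag{7.2}$$
The Hölder continuity of $B_n$ with exponent $3/7$ gives
$$|B_n(H_n(s))-B_n(s)|\le O_{\mathsf P}(1)\,n^{-3/14}\bar s^{3/8}\le O_{\mathsf P}(1)\,\bar s^{1/2}(n\bar s)^{-1/8}.$$
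Together with (F1), (7.1) and (7.2), this proves (a).

With probability tending to one, no uniform observation lies within $2n^{-2}$ of 0 or 1. Hence (7.2) and (F2) give $F_n^*(Q(s))\le O_{\mathsf P}(1)s$ and $1-F_n^*(Q(s))\le O_{\mathsf P}(1)(1-s)$ for all $s$. This bounds the number of jumps and yields $|A_n(s)|\le O_{\mathsf P}(\sqrt n)\bar s$. Karamata's theorem now gives (b).

For raw data the same proof applies with $H_n(s)=s$.

For the Pareto family, the variables $\log(X_j/\widehat c_n)$ consist of one zero and $n-1$ independent standard exponential variables. Their sum is $n/\widehat\varphi_n$. With $H_n(s)=1-(1-s)^{1/\widehat\varphi_n}$, we get
$$A_n(s)=\sqrt{\tfrac{n-1}{n}}\,\alpha_{n-1}(H_n(s))+\sqrt n\{H_n(s)-s\}+n^{-1/2}\{1-H_n(s)\}.$$
The estimate (7.2) holds by direct calculation. The last term is absorbed in (a). It is absorbed in (b) because $q(s)\to1$ as $s\downarrow0$. The rest of the proof is unchanged. ∎

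Next, let $U$ be a stationary Ornstein–Uhlenbeck process with covariance $e^{-|h|/2}$. Let $k$ be positive and continuous on $[1,\infty)$, with
$$k(\tau+h)/k(\tau)\to e^{(\xi-1/2)h}\quad\text{as }\tau\to\infty,\ \text{for every }h,$$
where $\xi\ne1/2$. Put $b=|\xi-1/2|$ and
$$J(\tau)=\int_\tau^\infty Uk\quad\text{if }\xi<1/2,\qquad J(\tau)=\int_1^\tau Uk\quad\text{if }\xi>1/2. \tag{7.3}$$
Potter's bounds give
$$k(\tau')\le Mk(\tau)e^{-b|\tau'-\tau|/2}\quad\text{for all }\tau'\text{ in the range of integration in (7.3)}. \tag{7.4}$$
Fix a sufficiently large integer $\tau_0$, and let $\nu(T)$ be the number of zeros of $J$ in $(\tau_0,T]$.

**Lemma 7.3.** *(i) For integers $j\ge\tau_0$ and all $\varepsilon>0$,*
$$\mathsf P\big(|J(\tau)|\le\varepsilon k(\tau)\text{ and }|U(\tau)|\le\varepsilon\text{ for some }\tau\in[j,j+1]\big)\le M\varepsilon^{1/6}.$$

*(ii) The Rice intensity of $J$ tends to $\kappa(\xi)$. If $(\log k)'(\tau)=\xi-1/2+O(1/\tau)$, then $\mathsf E\nu(T)=\kappa(\xi)T+O(\log T)$.*

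*(iii) As $T\to\infty$, $\{\nu(T)-\mathsf E\nu(T)\}/\sqrt T\xrightarrow{\mathcal D}\mathcal N(0,v(\xi))$.*

*Proof.* Put $Z(\tau)=\int_0^\infty U(\tau\pm h)e^{-bh}dh$, with the plus sign when $\xi<1/2$. This is a stationary process with spectral density proportional to (4.1). For $x\in[0,1]$, define
$$J_j(x)=J(j+x)/k(j),\qquad Z_j(x)=e^{(\xi-1/2)x}Z(j+x).$$
The law of $Z_j$ does not depend on $j$. By (7.4) and dominated convergence,
$$\mathsf E\|J_j-Z_j\|^2_{C^1[0,1]}\to0. \tag{7.5}$$
Since $(Z(0),U(0))$ is nondegenerate, the covariance matrices of $(J_j(x),U(j+x))$ are uniformly nonsingular for $j\ge\tau_0$.

(i) We may assume $\varepsilon<1$. By Markov's inequality, the $1/3$–Hölder seminorm of $U$ on $[j,j+1]$ is at most $\varepsilon^{-1/6}$, except on an event of probability at most $M\varepsilon^{1/6}$. Take a grid with mesh at most $\varepsilon$ and at most $3/\varepsilon$ points. Off the exceptional event, the event in (i) implies that $|U|\le2\varepsilon^{1/6}$ and $|J|\le M\varepsilon k(j)$ at some grid point. At a given point this has probability at most $M\varepsilon^{7/6}$. A union bound proves (i).

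(ii) The Rice intensity is a smooth function of the covariance matrix of $(J(\tau)/k(\tau),U(\tau))$. This matrix converges to that of $(Z(0),U(0))$, for which the intensity is $\kappa(\xi)$.

Under the extra condition, $k(\tau\pm h)/k(\tau)=e^{-bh+O(h/\tau)}$ for $0\le h\le\tau/2$. Larger $h$ contribute an exponentially small amount, by (7.4). The covariance matrix, and hence the intensity, then differs from its limit by $O(1/\tau)$.

(iii) Let $\nu_j$ and $\nu_j^\circ$ count the zeros of $J_j$ and $Z_j$ in $(0,1]$, and put $\Delta_j=\nu_j-\nu_j^\circ$. By (7.5), (F3) and Lemma 7.1, $\mathsf P(\Delta_j\ne0)\to0$.

We claim that the two–point Rice intensities of the $J_j$ are uniformly bounded. For $x<y$, let $\bar U$ be the $k$–weighted average of $U$ over $[j+x,j+y]$. The conditions $J_j(x)=J_j(y)=0$ are equivalent to $J_j(x)=\bar U=0$.

The covariance matrix of $(J_j(x),\bar U)$ converges uniformly to a matrix that is continuous and nonsingular on the closed triangle $0\le x\le y\le1$. Thus the density of $(J_j(x),J_j(y))$ is at most $M/(y-x)$. The conditional variances of $U(j+x)$ and $U(j+y)$ are at most the variances of their differences from $\bar U$, which are at most $M(y-x)$. This proves the claim.

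The intensities also converge pointwise to those of $Z_0$. Hence $\mathsf E\nu_j^2\to\mathsf E(\nu_0^\circ)^2<\infty$. Together with $\mathsf P(\Delta_j\neq0)\to0$, this gives $\mathsf E\Delta_j^2\to0$.

Now suppose that $\xi>1/2$, and let $\mathcal F_\tau$ be generated by $U$ up to time $\tau$. For $i<j$, the variable $\Delta_i$ is $\mathcal F_{i+1}$–measurable. By the Markov property, $\mathsf E(\nu_j\mid\mathcal F_j)$ is a function of the vector $(J_j(0),U(j))$, whose covariance matrix is uniformly nonsingular.

By (7.4) and the covariance of $U$, the conditional mean of this vector given $\mathcal F_{i+1}$ has $L^2$ norm at most $Me^{-\theta(j-i)}$, for some $\theta>0$. Fact (F5) therefore gives $|\mathrm{Cov}(\Delta_i,\nu_j)|\le Me^{-\theta(j-i)}$. The same holds for $\nu_j^\circ$. For $\xi<1/2$ we use this argument with time reversed. In both cases,
$$|\mathrm{Cov}(\Delta_i,\Delta_j)|\le\min\{Me^{-\theta|i-j|},\ \|\Delta_i\|_2\|\Delta_j\|_2\}.$$
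It follows that $\mathrm{Var}\big(\sum_{\tau_0\le j<T}\Delta_j\big)=o(T)$. Applying (F4) to $Z$ proves (iii). ∎

**Proof of Theorems 4.1 and 4.2.** Put $T=\log n$. Splitting $(0,1)$ into a fixed number of intervals changes the total number of sign changes by a bounded amount, so we count on each part separately.

*Step 1: the extreme observations.* By Lemma 7.2(b), $A_n$ has $O_{\mathsf P}(1)$ sign changes in $\{\bar s\le K/n\}$, for each fixed $K$. Since $I_n'=A_nq$, the same is true of $I_n$.

*Step 2: the centre.* Lemma 7.2(a) gives $|A_n(s)|\le O_{\mathsf P}(1)\bar s^{\beta}$ on $\bar s\ge1/n$, for every $\beta<1/2$. Together with Lemma 7.2(b), this yields
$$\lim_{\varepsilon\downarrow0}\limsup_n\mathsf P\Big(\int_0^\varepsilon|A_n|q>x\Big)=0\qquad\text{for all }x>0. \tag{7.6}$$
If $\xi_+<1/2$, the same holds at the upper end.

Hence $(I_n,A_n)$ converges in law on compact subsets of $(0,1)$ to $(I,A)$, where $I(s)=\int_0^sAq$. By Lemma 7.2(c), $I(s)$ has the variance of
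$$(Q(s)-X)_++\mathrm C(X)\int_0^sQ-\Phi(X)\int_0^sQ\log Q .$$
As a function of $X$, this expression has a corner at $Q(s)$, because $\mathrm C$ and $\Phi$ are differentiable. Its variance is therefore positive, and by (F3) all zeros of $I$ are simple. The Skorokhod representation and Lemma 7.1 show that $I_n$ has $O_{\mathsf P}(1)$ sign changes on each compact subset of $(0,1)$.

*Step 3: the upper end when $\iota=0$.* Here $\xi_+<1/2$, and $I_n(1)$ converges to a centered normal variable with the variance of
$$X-\mu\,\mathrm C(X)+\mathsf E(X\log X)\,\Phi(X),\qquad\mu=\mathsf EX.$$
For raw data this variance is positive. For standardized data it is positive by Proposition 3.3, since $F_0$ is not a gamma distribution. By the upper version of (7.6), the probability that $I_n$ vanishes somewhere in $[1-\varepsilon,1)$ is small when $\varepsilon$ is small and $n$ is large. With Step 2, this shows that $[1/2,1)$ contributes $O_{\mathsf P}(1)$ crossings.

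*Step 4: the remaining ends.* Write $B_n(s)=W(s)-sW(1)$, where $W$ is a Brownian motion. For $\tau\ge1$, the processes
$$U_-(\tau)=e^{\tau/2}W(e^{-\tau}),\qquad U_+(\tau)=e^{\tau/2}\{W(1-e^{-\tau})-W(1)\}$$
are independent stationary Ornstein–Uhlenbeck processes.

Consider the lower end, or the upper end when $\iota=1$. Put $s=e^{-\tau}$ or $s=1-e^{-\tau}$, respectively, and define
$$U=U_\pm,\qquad \xi=\xi_\pm,\qquad k(\tau)=e^{-3\tau/2}q_\pm(e^{-\tau}),\qquad U_n(\tau)=e^{\tau/2}A_n(s).$$
Let $J$ be given by (7.3). Up to sign, $I_n(s)$ equals
$$J_n(\tau)=\int_\tau^\infty U_nk\quad\text{if }\xi<1/2,\qquad J_n(\tau)=I_n(1-e^{-1})+\int_1^\tau U_nk\quad\text{if }\xi>1/2.$$
At the upper end, the first formula is needed only for a gamma $F_0$. It holds there because $I_n(1)=\sqrt n(\mu-n^{-1}\sum_j\widehat Y_j)=0$, by Proposition 3.3.

Fix $0<\delta<\min\{1/8,b/2\}$, and put $\varepsilon_n(\tau)=e^{-\delta\tau}+e^{-\delta(T-\tau)}$. Lemma 7.2(a) gives $|U_n-U|\le O_{\mathsf P}(1)\varepsilon_n$ on $[1,T]$. We integrate this bound, using (7.4) and $\varepsilon_n(\tau')\le e^{\delta|\tau'-\tau|}\varepsilon_n(\tau)$. One further term appears in each case.

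- If $\xi<1/2$, it is $\int_T^\infty(|U_n|+|U|)k$. By Lemma 7.2(b) and (7.4), this is $O_{\mathsf P}(k(T))$, and $k(T)\le Mk(\tau)e^{-b(T-\tau)/2}$.
- If $\xi>1/2$, it is $I_n(1-e^{-1})$. By Step 2 this is $O_{\mathsf P}(1)$, and $1\le Mk(\tau)e^{-b\tau/2}$ by (7.4).

In both cases,
$$|J_n-J|+|J_n'-J'|\le O_{\mathsf P}(1)\,k\,\varepsilon_n\qquad\text{a.e. on }[1,T]. \tag{7.7}$$

Apply Lemma 7.1 on $[K,T-K]$, with $f=J$, $g=J_n$ and $\eta=k\varepsilon_n^{1/2}$. On this interval $\varepsilon_n\le2e^{-\delta K}$. By (7.7), the two approximation conditions therefore hold with probability close to one when $K$ is large. By Lemma 7.3(i), the condition $\max\{|J|,|J'|\}>\eta$ fails with probability at most
$$M\sum_{K-1\le j\le T-K}\varepsilon_n(j)^{1/12}\le Me^{-\delta K/12}.$$

For fixed $K$, the omitted ranges contain $O_{\mathsf P}(1)$ sign changes of $J_n$, by Steps 1 and 2. The omitted parts of $(\tau_0,T]$ contain $O_{\mathsf P}(1)$ zeros of $J$, by Lemma 7.3(ii). Thus this end contributes $\nu_\pm(T)+O_{\mathsf P}(1)$ crossings, where $\nu_\pm$ counts the zeros of $J$.

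*Step 5: conclusion.* We have shown that
$$S(I_n)=\nu_-(\log n)+\iota\,\nu_+(\log n)+O_{\mathsf P}(1),$$
with independent $\nu_-$ and $\nu_+$. Take $m_n=\mathsf E\nu_-(T)+\iota\,\mathsf E\nu_+(T)$. Lemma 7.3 then gives (4.2). Condition (2.2) is the extra condition in Lemma 7.3(ii), and it allows the explicit centering because $\log T=o(\sqrt T)$.

Finally, the indices $(\xi_-,\xi_+)$ of the standard Weibull, Pareto and Fréchet laws are $(-1,0)$, $(-1,1)$ and $(0,1)$. The standard Weibull law is a gamma distribution, so $\iota=1$ in all three cases. ∎

**Proof of Theorem 4.4.** Rescale $X$ so that $a=1$. Steps 1 and 2, and Step 4 at the lower end, are unchanged. At the upper end, $k(\tau)=e^{-3\tau/2}q_+(e^{-\tau})\to1$. Define
$$J(\tau)=\int_0^{1-e^{-\tau}}B_nq,\qquad V(\tau)=e^{\tau/2}B_n(1-e^{-\tau}),\qquad J_n(\tau)=I_n(1-e^{-\tau}).$$
Then $J'=Vk$, and $\mathrm{Cov}(V(\sigma),V(\tau))=(1-e^{-\sigma})e^{-(\tau-\sigma)/2}$ for $\sigma\le\tau$. Consequently $\mathrm{Var}\,J(\tau)\sim4\tau$, and $\mathrm{Cov}(J(\sigma),V(\tau))$ is bounded over $\sigma,\tau\ge1$.

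Integrating the raw–data bounds in Lemma 7.2 gives
$$|J_n-J|+|J_n'-J'|\le O_{\mathsf P}(1)e^{-(T-\tau)/8}\qquad\text{a.e. on }[1,T].$$
The densities of $(J(\tau),V(\tau))$ are uniformly bounded for $\tau\ge\tau_0$, so the proof of Lemma 7.3(i) applies to this pair. Use Lemma 7.1 on $[\tau_0,T-K]$ with $\eta=e^{-(T-\tau)/16}$. As in Step 4, the upper end contributes $\nu+O_{\mathsf P}(1)$ crossings, where $\nu$ is the number of zeros of $J$ in $(\tau_0,T]$.

The one–point Rice intensity of $J$ is at most $M\tau^{-1/2}$. For $h=\tau-\sigma>0$, we have
$$\mathrm{Var}\{J(\tau)-J(\sigma)\}\asymp\min\{h,h^2\},\qquad \mathrm{Cov}\{J(\sigma),J(\tau)-J(\sigma)\}=O(\min\{1,h\}).$$
The correlation of these two variables is thus $O(\sigma^{-1/2})$. For $\sigma\ge\tau_0$, their joint density is at most $M(\sigma\min\{h,h^2\})^{-1/2}$. As in Lemma 7.3(iii), the conditional expectation in the two–point intensity is at most $M\min\{1,h\}$. Hence this intensity is at most $M(\sigma h)^{-1/2}$.

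Let $W^*$ be a Brownian motion. For fixed $0<x<y\le1$, the covariance estimates give
$$\big(J(Tx)/\sqrt T,\ J(Ty)/\sqrt T,\ J'(Tx),\ J'(Ty)\big)\xrightarrow{\ \mathcal D\ }\big(2W^*(x),\,2W^*(y),\,\zeta,\,\zeta'\big).$$
Here $\zeta,\zeta'$ are standard normal, independent of each other and of $W^*$.

Let $\phi_\rho$ be the $\mathcal N(0,\rho^2)$ density, and let $\Lambda$ be the occupation density of $2W^*$ at zero over $[0,1]$. Put
$$L_{T,\rho}=\sqrt{2/\pi}\int_0^1\phi_\rho\big(J(Tx)/\sqrt T\big)dx,\qquad \Lambda_\rho=\int_0^1\phi_\rho(2W^*(x))\,dx .$$
We apply (F3) and dominated convergence, using the intensity bounds above and $\mathsf E|\zeta|=\sqrt{2/\pi}$. This gives
$$\frac{\mathsf E\nu^2}{T}\to\frac2\pi\mathsf E\Lambda^2,\qquad \frac{\mathsf E(\nu L_{T,\rho})}{\sqrt T}\to\frac2\pi\mathsf E(\Lambda\Lambda_\rho),\qquad \mathsf EL_{T,\rho}^2\to\frac2\pi\mathsf E\Lambda_\rho^2 .$$
Therefore
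$$\mathsf E\big(\nu/\sqrt T-L_{T,\rho}\big)^2\to\frac2\pi\mathsf E(\Lambda-\Lambda_\rho)^2,$$
and the right side tends to zero as $\rho\downarrow0$.

Since $V(\tau)-U_+(\tau)=e^{-\tau/2}W(1)$, the difference $J(\tau)-\int_1^\tau U_+k$ is $O_{\mathsf P}(1)$, uniformly in $\tau\ge1$. Up to $o_{\mathsf P}(1)$, the variable $L_{T,\rho}$ is thus a functional of $U_+$, which is independent of $\nu_-$. Moreover, $J(T\,\cdot)/\sqrt T$ converges in law to $2W^*$; it is tight because it is Gaussian with increment variances at most $M|x-y|$. So $L_{T,\rho}$ converges in law to $\sqrt{2/\pi}\,\Lambda_\rho$.

Letting $\rho\downarrow0$, we find that $\nu/\sqrt T$ converges to $\sqrt{2/\pi}\,\Lambda$, asymptotically independently of the lower count. By Lévy's theorem, $\Lambda$ has the law of $|\zeta_2|/2$. ∎

**Proof of Corollary 4.5.** A uniform point of the simplex, multiplied by $n$, is distributed as a standard exponential sample divided by its mean. The proof of Lemma 7.2 applies to the estimators $(\bar X_n,1)$, with $\mathrm C(x)=x-1$ and $\Phi=0$.

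Let $A_n^{(1)},A_n^{(2)}$ be independent copies of the resulting process, and put $A_n=(A_n^{(1)}-A_n^{(2)})/\sqrt2$. This process again satisfies (a), (b) and (c), and $I_n(1)=0$. Steps 1, 2, 4 and 5 apply with $(\xi_-,\xi_+)=(-1,0)$ and $\iota=1$. ∎

**Proof of Theorem 5.1.** The estimator $\widehat\varphi_n$ is the zero of the increasing function
$$\varphi\mapsto\frac{\sum X_j^\varphi\log X_j}{\sum X_j^\varphi}-\frac1n\sum\log X_j-\frac1\varphi ,$$
and $\widehat c_n^{\,\widehat\varphi_n}=n^{-1}\sum X_j^{\widehat\varphi_n}$. The population version of this function is strictly increasing and takes both signs. By the strong law and monotonicity, the MLE converges almost surely to some $(c_X,\varphi_X)$. The variable $Y=(X/c_X)^{\varphi_X}$ satisfies $\mathsf EY=1$ and $\mathsf E(Y-1)\log Y=1$.

Let $F_1$ be the DF of $Y$, and put $G(u)=\int_0^u(F_1-F_0)$. Then $G(0)=G(\infty)=0$. Taylor's formula at 1 for $(y-1)\log y$, with integral remainder, gives $\int G(u)(u^{-1}+u^{-2})du=0$. Since $F_1\neq F_0$, the function $G$ takes both signs. Hence $F_1-F_0$ changes sign at least twice.

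The sign of $(F_1-F_0)(e^z)$ is that of
$$d(z)=\Omega(\log c_X+z/\varphi_X)-z,$$
which is strictly convex or strictly concave. So $d$ has exactly two zeros, and $|d(z)|\to\infty$ as $|z|\to\infty$. It follows that $G$ has exactly one zero in $(0,\infty)$, and that this zero is simple.

Both $G_n\to G$ and $G_n'\to G'$ hold uniformly on compact sets, almost surely. By Lemma 7.1, for each large $K$, the function $G_n$ eventually has exactly one sign change in $[e^{-K},e^K]$ and is nonzero at the endpoints.

It remains to treat the two outer intervals. Define $d_n$ like $d$, with the estimators in place of their limits. Then
$$\widehat F_n(y)=\Gamma_n(\widetilde F_n(y)),\qquad \widetilde F_n(y)=1-\exp\{-y\,e^{d_n(\log y)}\}.$$
Choose $\lambda$ so that the four suprema in (F2) are below $\lambda$ with probability close to one.

The functions $d_n$ converge pointwise to $d$ and share its convexity or concavity. Hence, for each $L$ and all large $K$, eventually $|d_n(z)|\ge L$ on $|z|\ge K$, with the sign of $d$. Take $L$ large, and then $K$ large. The ratio $\widetilde F_n/F_0$ then stays above $\lambda$, or stays below $1/\lambda$, throughout $(0,e^{-K}]$. The same is true of $(1-\widetilde F_n)/(1-F_0)$ on $[e^K,\infty)$.

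On these intervals, $\widehat F_n-F_0$ can therefore change sign only at the smallest and at the largest observation, respectively. Since $G_n(0)=G_n(\infty)=0$, the function $G_n$ has at most one sign change in each of them. Thus $\widehat N_n\le3$ with probability tending to one, and Proposition 3.1 forces $\widehat N_n=2$. ∎
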